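# Exact Approximation Thresholds under P ≠ NP for Minimizing the Product and Other Continuous Statistics of Many Bounded Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a fixed, weakly continuous function $\Phi$ of the empirical distribution of $f_1(x),\dots,f_p(x)$ over a polytope. The number $p$ is part of the input, and the $f_j$ are affine, or piecewise linear and convex, with values in a fixed box. Assuming P ≠ NP, we determine for every such $\Phi$ the infimum of the additive errors, and for positive $\Phi$ of the ratios, attainable in polynomial time. A number of linear programs independent of the instance comes within any fixed tolerance of this threshold. Any better guarantee is NP-hard, and requires time exponential in $p$ under the Exponential Time Hypothesis. For a product of convex functions with values in $[1,\kappa]$, minimizing their sum gives the ratio $S(\kappa)^p$, where $S$ is Specht's constant, and every smaller base is hard in both senses.

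**Key words.** Global optimization, multiplicative programming, approximation threshold, convex order, low rank nonconvexity.

## 1. Introduction

This paper determines how well the problem

$$\left|\begin{array}{ll}\text{minimize} & \prod_{j=1}^p f_j(x)\\ \text{subject to} & x\in X\end{array}\right. \tag{1.1}$$

can be approximated when $p$ is large. Here $X$ is a compact convex set and the $f_j$ are convex functions with values in a fixed interval $[1,\kappa]$ on $X$. We answer the same question for every continuous way of aggregating the distribution of the values $f_j(x)$.

In [15], Kuno, Yajima and Konno solved (1.1) by an outer approximation method whose subproblems minimize weighted sums $\sum_j\xi_jf_j(x)$. The number of subproblems grew rapidly with $p$, and they called for faster procedures for larger $p$. Matsui [16] later proved NP-hardness for two affine factors. For fixed $p$ and positive affine factors on a polytope, there are fully polynomial approximation schemes [11, 18]. These belong to the theory of low rank nonconvexity [14], in which the objective depends on a few affine or convex functions.

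Outside that setting, quadratic programming and norm maximization over polytopes are hard to approximate [5, 6], as is general concave minimization [18]. The usual remedy is to replace each nonconvex term by its convex envelope [9, 17], at a cost bounded by its lack of convexity [3]. These results do not identify the best guarantee available for a given objective.

For (1.1), the answer is governed by Specht's constant [22]:

$$S(\kappa)=\frac{(\kappa-1)\,\kappa^{1/(\kappa-1)}}{e\ln\kappa}. \tag{1.2}$$

The single subproblem with $\xi=(1,\dots,1)$ gives the ratio $S(\kappa)^p$. We prove that a ratio $r^p$ with $r<S(\kappa)$ is NP-hard to achieve. Under the Exponential Time Hypothesis (ETH), it requires time exponential in $p$. Thus exponential effort is already needed to improve on the base given by one subproblem.

This is a case of a general principle. Suppose that the $f_j$ are affine with values in a fixed box, and that their values at some point of a polytope have distribution $\mu$. In polynomial time we can find a point whose distribution is close to *some* mean-preserving contraction of $\mu$. Unless P = NP, no polynomial algorithm can keep away from any prescribed contraction of $\mu$. These two facts determine the threshold of every weakly continuous objective.

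They also give a converse to the low rank theory. Unless P = NP, such an objective can be minimized to every fixed accuracy in polynomial time only if it is a uniform limit of nondecreasing functions of finitely many convex averages. To our knowledge, neither this classification nor the optimality of (1.2) was known.

In Section 2, we define the problem and its threshold. Section 3 gives an algorithm that approaches the threshold, and Section 4 proves the matching lower bounds. In Section 5, we characterize the tractable objectives and compute the thresholds of (1.1) and related problems.

## 2. Definition of the Problem and Its Threshold

Fix $d\ge1$ and let $D=[0,1]^d$. Other rational boxes are handled by rescaling. Let $\mathcal P$ be the set of probability measures on $D$, with the distance

$$W(\mu,\nu)=\min\{E\|Z-Y\|_\infty \mid Z\sim\mu,\ Y\sim\nu\}.$$

This distance induces weak convergence, and $\mathcal P$ is compact. For a finite family $y$ of points of $D$, let $[y]\in\mathcal P$ be its empirical distribution.

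Fix a continuous function $\Phi:\mathcal P\to R$ with modulus of continuity $\omega$. We consider

$$(\mathrm P)\left|\begin{array}{ll}\text{minimize} & F(x)=\Phi([f(x)]),\quad f=(f_1,\dots,f_p),\\ \text{subject to} & x\in X.\end{array}\right. \tag{2.1}$$

An instance consists of a nonempty polytope $X$, given by rational inequalities, and maps $f_j:X\to D$. We write $L$ for its binary length and $F^*$ for its optimal value. Two cases are treated together:

- In the *affine case*, each $f_j$ is a rational affine map.
- In the *convex case*, each component of $f_j$ is the maximum of a list of rational affine functions.

Examples of $\Phi$ include averages of continuous functions, power means on $[1,\kappa]$, and the variance. The maximum and the median are excluded because they are not weakly continuous.

For any fixed accuracy, $F(x)$ can be evaluated in polynomial time: round the points and their frequencies to fixed grids, and consult a finite table.

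Let $\trianglelefteq$ mean $=$ in the affine case and componentwise $\le$ in the convex case. Let $\mathcal C$ be the cone of convex functions on $R^d$ in the affine case, and of nondecreasing convex functions in the convex case. Define

$$\nu\preceq\mu\iff \int\psi\,d\nu\le\int\psi\,d\mu,\quad\forall\psi\in\mathcal C. \tag{2.2}$$

This relation is closed. By Strassen's theorem [23] (see also [19]), $\nu\preceq\mu$ holds if and only if there are random vectors $Y\sim\nu$ and $Z\sim\mu$ with

$$Y\trianglelefteq E[Z\mid Y]\quad\text{almost surely}. \tag{2.3}$$

The threshold is described by

$$\Phi^+(\mu)=\max_{\nu\preceq\mu}\Phi(\nu),\qquad 
\Delta=\max_{\nu\preceq\mu}\{\Phi(\nu)-\Phi(\mu)\},\qquad 
\rho=\max_{\nu\preceq\mu}\frac{\Phi(\nu)}{\Phi(\mu)}. \tag{2.4}$$

The last two maxima range over both measures, and $\rho$ is defined only when $\Phi>0$. All three are attained by compactness.

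LEMMA 2.1. *If $\nu\preceq\mu$ and $\mu'\in\mathcal P$, there is $\nu'\preceq\mu'$ with $W(\nu,\nu')\le W(\mu,\mu')$.*

*Proof.* Take $Y,Z$ as in (2.3). Adjoin $Z'\sim\mu'$ so that $E\|Z-Z'\|_\infty=W(\mu,\mu')$. Put $Y'=E[Z'\mid Y]$ in the affine case, and $Y'=\min\{Y,E[Z'\mid Y]\}$ componentwise in the convex case.

Since $Y'$ is a function of $Y$, we have $Y'\trianglelefteq E[Z'\mid Y']$. Moreover, $\|Y-Y'\|_\infty\le\|E[Z-Z'\mid Y]\|_\infty$. The law of $Y'$ has the required properties. □

LEMMA 2.2. *Let $\nu\preceq\mu$ and $\epsilon>0$. There are $q\ge2$ and rational points $a_{il},b_i\in D$, $i,l=1,\dots,q$, such that*

$$b_i\trianglelefteq\bar a_i:=\frac1q\sum_{l=1}^q a_{il},\qquad W([a],\mu)\le\epsilon,\qquad W([b],\nu)\le\epsilon. \tag{2.5}$$

*Proof.* Take $Y,Z$ as in (2.3), and draw independent copies $Y_1,\dots,Y_q$ of $Y$. Given these, draw each $a_{il}$ independently from the law of $Z$ conditional on $Y=Y_i$. Put $b_i=\bar a_i$ in the affine case and $b_i=\min\{Y_i,\bar a_i\}$ in the convex case. Then

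$$E\|b_i-Y_i\|_\infty\le E\|\bar a_i-E[Z\mid Y=Y_i]\|_\infty\le\sqrt{d/q}.$$

For fixed $l$, the points $a_{1l},\dots,a_{ql}$ are an independent sample from $\mu$. The law of large numbers and the convexity of $W$ therefore show that the expectation of $W([a],\mu)+W([b],\nu)$ tends to zero as $q\to\infty$.

Choose an outcome for which this sum is less than $\epsilon$. Replace the $Y_i$ and $a_{il}$ by sufficiently close rational points of $D$, and recompute the $b_i$. □

## 3. Majorization Algorithm

The algorithm guesses the distribution of an optimal solution and solves a convex relaxation of the requirement that this distribution be attained. Related uses of majorization appear in the convexification of permutation-invariant sets [13] and in minimum norm optimization [7].

For an integer $m\ge1$, let $G=\{0,1/m,\dots,1\}^d$ and $M=m|G|$. For $w\in\{0,1/M,\dots,1\}^G$, consider the following system in $x$ and $\pi\ge0$:

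$$\mathrm Q(w)\left|\begin{array}{ll}
x\in X,\\
f_j(x)\trianglelefteq\sum_{v\in G}\pi_{jv}v,\quad \sum_{v\in G}\pi_{jv}=1, & j=1,\dots,p,\\
\frac1p\sum_{j=1}^p\pi_{jv}\le w_v, & v\in G.
\end{array}\right. \tag{3.1}$$

In both cases it is a linear program, of polynomial size for fixed $m$.

ALGORITHM MAJ

*Step 1.* For each $w$ such that $\mathrm Q(w)$ is feasible, compute one solution and record its $x$-part.

*Step 2.* Evaluate $F$ within $1/m$ at each recorded point. Return a point with the least computed value. □

Step 1 solves $(M+1)^{|G|}$ linear programs, regardless of the instance, and makes no use of $\Phi$.

THEOREM 3.1. *For every $\epsilon>0$ there is $m$, depending only on $\Phi$ and $\epsilon$, such that Algorithm MAJ returns in polynomial time a point $x\in X$ with*

$$F(x)\le\Phi^+([f(x^*)])+\epsilon,\quad\forall x^*\in X. \tag{3.2}$$

*Hence every additive error greater than $\Delta$ is attainable in polynomial time. If $\Phi>0$, so is every ratio greater than $\rho$.*

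*Proof.* Fix $x^*\in X$. Write each $f_j(x^*)$ as a convex combination, with weights $\pi^*_{jv}$, of the corners of a grid cell containing it. Put $\mu'_v=\frac1p\sum_j\pi^*_{jv}$. Then $W(\mu',[f(x^*)])\le1/m$.

For $w_v=\lceil M\mu'_v\rceil/M$, the pair $(x^*,\pi^*)$ solves $\mathrm Q(w)$. Let $(\hat x,\pi)$ be the solution computed in Step 1, and put $\mu''_v=\frac1p\sum_j\pi_{jv}$. Since $D$ has diameter one,

$$W(\mu'',\mu')\le\sum_{v\in G}\max\{0,\mu''_v-\mu'_v\}\le |G|/M=1/m.$$

Jensen's inequality gives $[f(\hat x)]\preceq\mu''$. By Lemma 2.1, $[f(\hat x)]$ is within $2/m$ of some $\nu\preceq[f(x^*)]$. Therefore

$$F(\hat x)\le\Phi^+([f(x^*)])+\omega(2/m).$$

Step 2 loses at most $2/m$ more, which proves (3.2) for large $m$. Taking $x^*$ optimal gives $F(x)\le F^*+\Delta+\epsilon$. If $\Phi>0$, it also gives $F(x)\le(\rho+\epsilon/\min\Phi)F^*$. □

The same proof applies to arbitrary convex $f_j$ with values in $D$ on a compact convex set. The systems (3.1) are then convex feasibility problems.

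Exponential time permits any fixed accuracy.

PROPOSITION 3.2. *In the affine case, every fixed additive error $\epsilon>0$ is attainable in time $2^{O(p)}L^{O(1)}$.*

*Proof.* There are $m^{dp}$ ways to prescribe a grid cell for each $f_j(x)$, and each gives a linear program. If $x$ has the same cells as an optimal solution, then $F(x)\le F^*+\omega(1/m)$. Select among the computed points as in Step 2. □

## 4. Lower Bounds

We use ETH [12] in the following form: for some $\eta>0$, satisfiability of 3-CNF formulas with $N$ variables cannot be decided in time $O(2^{\eta N})$.

Let $\Omega\subset R^q$ be the unit simplex, with vertices $e_1,\dots,e_q$ and barycenter $\bar e$. A *$(q,\theta)$-test* for a formula consists of a rational polytope $X$, possibly empty, and linear maps $z_1,\dots,z_J:X\to\Omega$ with nonnegative rational coefficients, such that:

(T1) If the formula is satisfiable, there is $x\in X$ at which every $z_j(x)$ is a vertex of $\Omega$.

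(T2) If it is unsatisfiable, then $\frac1J\sum_j\|z_j(x)-\bar e\|_2^2\le\theta$ for every $x\in X$.

Note that $\|z-\bar e\|_2^2=\|z\|_2^2-1/q$ on $\Omega$. We construct two tests. The first adapts Feige's multiprover construction [10], versions of which give tight bounds for concave coverage problems [4].

LEMMA 4.1. *For fixed $q\ge2$ and $\theta>0$, a $(q,\theta)$-test can be constructed in polynomial time. Its polytope is a product of simplices, and the point in* (T1) *is a vertex.*

*Proof.* We use the following consequence of the PCP and parallel repetition theorems [2, 20]; see [10] for the regularity. For every $\delta>0$ there are finite sets $\Sigma,\Gamma$ and a polynomial reduction that maps a formula to a bipartite graph $(U,V,E)$ with maps $\tau_{uv}:\Sigma\to\Gamma$, $uv\in E$. All vertices of $U$ have the same positive degree. Labels $\gamma_u\in\Gamma$ and $\sigma_v\in\Sigma$ satisfy the edge $uv$ if $\tau_{uv}(\sigma_v)=\gamma_u$. For a satisfiable formula, some labeling satisfies all edges. Otherwise no labeling satisfies more than a fraction $\delta$ of them.

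Take $\delta=\theta/2$ and $k=\lceil1/\delta\rceil$. Let

$$X=\Big\{x\ge0\ \Big|\ \sum_{\sigma\in\Sigma}x_{v\sigma}=1,\ v\in V\Big\}.$$

An index $j$ consists of a vertex $u\in U$, a sequence $v_1,\dots,v_k$ of its neighbors with repetitions allowed, and a map $g:\Gamma\to\{1,\dots,q\}$. There are polynomially many indices. Put

$$z_j(x)=\frac1k\sum_{i=1}^k\sum_{\sigma\in\Sigma}x_{v_i\sigma}\,e_{g(\tau_{uv_i}(\sigma))}. \tag{4.1}$$

The vertices of $X$ are the labelings of $V$. A labeling satisfying all edges gives $z_j=e_{g(\gamma_u)}$, which proves (T1).

By convexity, it suffices to check (T2) at a vertex of $X$. Let $P_u(\gamma)$ be the fraction of neighbors $v$ of $u$ with $\tau_{uv}(\sigma_v)=\gamma$. Expand $\|z_j\|_2^2$ and average over $g$ and the neighbors. For fixed $u$, the result is at most

$$\frac1q+\frac1k+\sum_\gamma P_u(\gamma)^2\le\frac1q+\delta+\max_\gamma P_u(\gamma).$$

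The average over $u$ of the last term is the fraction of edges satisfied by the best labeling of $U$. It is therefore at most $\delta$. □

An exponential lower bound in $p$ requires $J=O(N)$, which this reduction does not give. Our second test achieves it directly, without the PCP theorem, by allowing a polytope of subexponential size. Its constraints are of Sherali–Adams type [21]. Codes have been used to create gaps in other settings, for example in [1, 8].

LEMMA 4.2. *For fixed $q\ge2$ and $\theta>0$, a $(q,\theta)$-test for a 3-CNF formula with $N$ variables can be constructed in time $2^{O(N^{2/3}\log N)}$, with $J=\Theta(N)$.*

*Proof.* Choose an integer $C\ge\max\{2,2/\theta\}$ and put

$$k=\lceil N^{1/3}\rceil,\quad B=Ck,\quad t=\lceil\log_2B\rceil,\quad s=\lceil N/(kt)\rceil.$$

Let $K$ be the field with $2^t$ elements, and fix distinct $\beta_1,\dots,\beta_B\in K$.

*The encoding.* After adding dummy variables, arrange the variables in $s$ rows of length $kt$. Read the values in a row as the coefficients of a polynomial over $K$ of degree less than $k$. A truth assignment is then a tuple $h=(h_1,\dots,h_s)$ of such polynomials. Its *$b$th column* is

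$$(h_1(\beta_b),\dots,h_s(\beta_b))\in K^s.$$

By interpolation, any $k$ columns can be prescribed arbitrarily, and they determine $h$.

A *view* $\alpha$ assigns polynomials $\alpha_i$ to at most $3B$ rows and satisfies every clause whose variables all lie in those rows. A vector $c\in K^s$ is *$b$-compatible* with $\alpha$ if $c_i=\alpha_i(\beta_b)$ for every assigned row $i$.

*The polytope.* Introduce nonnegative variables $\lambda(\alpha)$ and $x(\alpha,b,c)$ for all views $\alpha$, indices $b\le B$ and vectors $c\in K^s$. Require $x(\alpha,b,c)=0$ unless $c$ is $b$-compatible with $\alpha$, and impose

$$\lambda(\emptyset)=1,\qquad \sum_cx(\alpha,b,c)=\lambda(\alpha), \tag{4.2}$$

$$x(\alpha,b,c)=\sum_{\alpha'}x(\alpha',b,c). \tag{4.3}$$

Equation (4.3) is imposed for every view $\alpha$ with fewer than $3B$ rows and every unassigned row $i$. Its sum ranges over the views that extend $\alpha$ by row $i$. Summing over $c$ gives $\lambda(\alpha)=\sum_{\alpha'}\lambda(\alpha')$, so all variables are at most one.

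These constraints define $X$. There are at most $(1+s2^{kt})^{3B}$ views and $2^{st}$ vectors $c$. Hence $X$ has size $2^{O(N^{2/3}\log N)}$.

A satisfying assignment $h$ gives a point of $X$. Set $\lambda(\alpha)=1$ when $\alpha$ is a restriction of $h$, and set $x(\alpha,b,c)=1$ when in addition $c$ is the $b$th column of $h$. Set all other variables to zero.

*The main inequality.* We claim that, if the formula is unsatisfiable, every point of $X$ satisfies

$$\sum_{b=1}^B\max_c x(\emptyset,b,c)\le k-1. \tag{4.4}$$

Suppose not, and choose a maximizer $c^b$ for each $b$. Call a view $\alpha$ *heavy* if

$$\sum_b x(\alpha,b,c^b)>(k-1)\lambda(\alpha).$$

The empty view is heavy. By (4.3), a heavy view with fewer than $3B$ rows has a heavy extension to any further row.

Let $A(\alpha)$ be the set of $b$ for which $c^b$ is $b$-compatible with $\alpha$. Each term $x(\alpha,b,c^b)$ is at most $\lambda(\alpha)$, and it vanishes for $b\notin A(\alpha)$. Thus every heavy view has $|A(\alpha)|\ge k$.

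Let $\alpha$ be heavy with at most $3B-3$ rows. Choose $I\subset A(\alpha)$ with $|I|=k$, and let $h$ be the assignment whose $b$th column is $c^b$ for all $b\in I$. Some clause is false under $h$. Extend $\alpha$ to a heavy view $\alpha'$ that contains the rows of this clause, adding at most three rows.

Since $\alpha'$ satisfies the clause, $\alpha'_i\ne h_i$ for some assigned row $i$. Both polynomials have degree less than $k$. Hence, for some $b\in I$,

$$\alpha'_i(\beta_b)\ne h_i(\beta_b)=c^b_i.$$

Therefore $A(\alpha')$ is a proper subset of $A(\alpha)$. Starting from the empty view and repeating this step $B$ times gives a heavy view with $A(\alpha)=\emptyset$. This contradiction proves (4.4).

*The maps.* Put $\ell=C^2st$. Choose words $g(c)\in\{1,\dots,q\}^\ell$, $c\in K^s$, any two of which agree in at most a fraction $1/q+1/C$ of their positions. They can be chosen greedily in time $2^{O(\ell)}$. Indeed, by Hoeffding's inequality each chosen word excludes at most a fraction $e^{-2st}$ of all words, and $2^{st}e^{-2st}<1$.

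Define

$$z_{bl}(x)=\sum_c x(\emptyset,b,c)\,e_{g(c)_l},\qquad b=1,\dots,B,\quad l=1,\dots,\ell.$$

The number of maps is $J=C^3kst=\Theta(N)$. The point obtained from a satisfying assignment proves (T1). For an unsatisfiable formula, expanding the squares gives

$$\frac1\ell\sum_l\|z_{bl}(x)\|_2^2\le\frac1q+\frac1C+\sum_cx(\emptyset,b,c)^2\le\frac1q+\frac1C+\max_cx(\emptyset,b,c).$$

Averaging over $b$ and using (4.4) proves (T2), since $1/C+k/B\le\theta$. □

We now convert a test into an instance of (P).

THEOREM 4.3. *Fix $\nu\preceq\mu$ and $\epsilon>0$. Consider the task of distinguishing instances of* (P) *in which*

(i) *some $x\in X$ has $W([f(x)],\mu)\le\epsilon$,*

*from those in which*

(ii) *every $x\in X$ has $W([f(x)],\nu)\le\epsilon$.*

*This task is NP-hard, even when $X$ is a product of simplices. Under ETH, there is $\gamma>0$ such that it cannot be performed on general polytopes in time $2^{\gamma p}L^{O(1)}$.*

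*Proof.* Apply Lemma 2.2 with $\epsilon/2$, and take a $(q,\theta)$-test with $q\sqrt\theta\le\epsilon/2$. If its polytope is empty, linear programming detects this and the formula is unsatisfiable.

Otherwise write $z_j^l$ for the $l$th coordinate of $z_j$, and let $\zeta_j=\min_lz_j^l$. For $j\le J$ and $i,r\le q$, define

$$f_{jir}=\sum_{l=1}^q(z_j^l-\zeta_j)\,a_{i,l+r}+q\zeta_jb_i
=\sum_{l=1}^qz_j^l\,a_{i,l+r}-q\zeta_j(\bar a_i-b_i), \tag{4.5}$$

where $l+r$ is read modulo $q$. There are $p=q^2J$ functions.

The first expression is a convex combination of points of $D$. The second is linear in the affine case. In the convex case, each of its components is a maximum of $q$ linear functions, because $\bar a_i\ge b_i$. Thus (4.5) is a valid instance.

At the point in (T1), we have $\zeta_j=0$ for all $j$. As $r$ varies, $f_{jir}$ runs through $a_{i1},\dots,a_{iq}$. Hence $[f(x)]=[a]$, and (i) holds.

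At every point of $X$, the first expression gives

$$\|f_{jir}-b_i\|_\infty\le1-q\zeta_j\le q\|z_j-\bar e\|_2.$$

For an unsatisfiable formula, (T2) therefore yields $W([f(x)],[b])\le q\sqrt\theta$, and (ii) holds.

Lemma 4.1 now proves NP-hardness. Lemma 4.2 gives $L=2^{o(N)}$ and $p\le C'N$, where $C'$ depends only on $\mu,\nu,\epsilon$. An algorithm with $\gamma=\eta/(2C')$ would contradict ETH. □

It follows that (3.2) is optimal at every distribution.

THEOREM 4.4. *In both the affine and the convex case, each of the following tasks is NP-hard, even on products of simplices. Under ETH, for each task there is $\gamma>0$ such that it cannot be performed on general polytopes in time $2^{\gamma p}L^{O(1)}$.*

(a) *For fixed $\mu$, $\epsilon>0$ and $v<\Phi^+(\mu)$, find $x\in X$ with $F(x)\le v$, given that some $x^*\in X$ has $W([f(x^*)],\mu)\le\epsilon$.*

(b) *For fixed $0\le\Delta'<\Delta$, find $x\in X$ with $F(x)\le F^*+\Delta'$.*

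(c) *For $\Phi>0$ and fixed $1\le\rho'<\rho$, find $x\in X$ with $F(x)\le\rho'F^*$.*

*Proof.* For (a), choose $\nu\preceq\mu$ with $\Phi(\nu)=\Phi^+(\mu)$. Choose $0<\epsilon'\le\epsilon$ with $\Phi(\nu)-\omega(\epsilon')>v$, and apply the reductions of Theorem 4.3 with $\epsilon'$.

For a satisfiable formula, an algorithm for (a) returns a feasible point of value at most $v$. For an unsatisfiable formula, every feasible point has value at least $\Phi(\nu)-\omega(\epsilon')$. We can therefore decide satisfiability by running the algorithm up to its time bound, checking feasibility, and evaluating $F$ to a fixed accuracy.

For (b), choose $\mu$ with $\Phi^+(\mu)=\Phi(\mu)+\Delta$. An algorithm for (b) performs (a) with $v=\Phi(\mu)+\omega(\epsilon)+\Delta'$, which is less than $\Phi^+(\mu)$ for small $\epsilon$.

For (c), choose $\mu$ with $\Phi^+(\mu)=\rho\Phi(\mu)$ and take $v=\rho'(\Phi(\mu)+\omega(\epsilon))$. □

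We can also locate the number of functions at which the threshold appears.

COROLLARY 4.5. *Consider the affine case restricted to $p\le\chi(L)$. If $\chi(L)=O(\log L)$, every fixed positive error is attainable in polynomial time. If $\chi(L)/\log L\to\infty$ and ETH holds, no error less than $\Delta$ is.*

*Proof.* The first assertion follows from Proposition 3.2. For the second, suppose that an algorithm runs in time $O(L^c)$. The instances obtained from Lemma 4.2 have length $2^{o(p)}$. For fixed $\delta>0$, pad them with redundant constraints to length $\Theta(2^{\delta p})$. They then satisfy $p\le\chi(L)$ for large $p$, and the algorithm takes time $O(2^{c\delta p})$. Since $p=\Theta(N)$, a sufficiently small $\delta$ contradicts ETH. □

## 5. Tractable Objectives and Explicit Thresholds

THEOREM 5.1. *Assume* P ≠ NP. *In both the affine and the convex case, the following are equivalent for a continuous $\Phi$.*

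(i) *For every fixed $\epsilon>0$,* (P) *can be solved within additive error $\epsilon$ in polynomial time.*

(ii) *$\Phi(\nu)\le\Phi(\mu)$ whenever $\nu\preceq\mu$.*

(iii) *For every $\epsilon>0$ there are $\psi_1,\dots,\psi_r\in\mathcal C$ and a continuous nondecreasing $g:R^r\to R$ such that*

$$\Big|\Phi(\nu)-g\Big(\int\psi_1\,d\nu,\dots,\int\psi_r\,d\nu\Big)\Big|\le\epsilon,\quad\forall\nu\in\mathcal P. \tag{5.1}$$

*Proof.* Condition (ii) says that $\Delta=0$, so it is equivalent to (i) by Theorems 3.1 and 4.4. Condition (iii) implies (ii) by (2.2).

Assume (ii), and let $H=\max\Phi-\min\Phi$. The pairs $(\nu,\mu)$ with $\Phi(\nu)\ge\Phi(\mu)+\epsilon$ form a compact set, and none of them satisfies $\nu\preceq\mu$. Since $\mathcal C$ is a cone, each such pair admits $\psi\in\mathcal C$ with $\int\psi\,d\nu-\int\psi\,d\mu>H$. This condition is open, so finitely many functions $\psi_1,\dots,\psi_r$ serve for all the pairs.

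Define the continuous nondecreasing function

$$g(t)=\min_{\mu\in\mathcal P}\Big\{\Phi(\mu)+\max\Big(0,\ \max_i\Big(t_i-\int\psi_i\,d\mu\Big)\Big)\Big\}.$$

Let $t_i=\int\psi_i\,d\nu$. Taking $\mu=\nu$ shows that $g(t)\le\Phi(\nu)$. For any $\mu$, either $\Phi(\mu)>\Phi(\nu)-\epsilon$ or the second term exceeds $H$. Hence $g(t)\ge\Phi(\nu)-\epsilon$. □

In the affine case with $d=1$, condition (ii) is Schur convexity. In (iii), each function $x\mapsto\frac1p\sum_j\psi_i(f_j(x))$ is convex, and $r$ is independent of $p$. The tractable objectives are thus, up to a uniform error, nondecreasing functions of several convex functions, as is (1.1) for fixed $p$.

For sums of identical terms, the convex envelope relaxation gives the optimal guarantee.

THEOREM 5.2. *In the affine case, let $\Phi(\mu)=\int\varphi\,d\mu$, where $\varphi$ is continuous on $D$ with convex envelope $\check\varphi$. Then $\Delta=\max_D(\varphi-\check\varphi)$. If $\varphi>0$, then $\rho=\max_D\varphi/\check\varphi$.*

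*Proof.* For $Y,Z$ as in (2.3), Jensen's inequality gives $E\varphi(Z)\ge E\check\varphi(Y)$. This proves both upper bounds. Conversely, for every $y\in D$ there is $\mu$ with mean $y$ and $\int\varphi\,d\mu=\check\varphi(y)$. Take $\nu$ to be the point mass at $y$. □

We return to (1.1).

THEOREM 5.3. *Fix a rational $\kappa>1$, and suppose that $1\le f_j\le\kappa$ on $X$ for all $j$.*

(a) *A minimizer of $\sum_jf_j$ solves* (1.1) *within the ratio $S(\kappa)^p$.*

(b) *For fixed $1\le r<S(\kappa)$, achieving the ratio $r^p$ is NP-hard. This holds even when $X$ is a product of simplices and the $f_j$ are linear with nonnegative coefficients.*

(c) *Under ETH, for each such $r$ there is $\gamma>0$ such that the ratio $r^p$ cannot be achieved for linear factors on polytopes in time $2^{\gamma p}L^{O(1)}$.*

*Proof.* The convex envelope of $\varphi=\ln$ on $[1,\kappa]$ is $\check\varphi(y)=(y-1)\ln\kappa/(\kappa-1)$. The difference $\varphi-\check\varphi$ is largest at $y=(\kappa-1)/\ln\kappa$, where it equals $\ln S(\kappa)$.

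If $x^0$ minimizes $\sum_jf_j$ and $x^*$ solves (1.1), then

$$\sum_j\ln f_j(x^0)-p\ln S(\kappa)\le\sum_j\check\varphi(f_j(x^0))\le\sum_j\check\varphi(f_j(x^*))\le\sum_j\ln f_j(x^*).$$

This proves (a), which is essentially Specht's inequality [22].

A ratio $r^p$ for the product is an additive error $\ln r$ for $\Phi(\mu)=\int\ln y\,d\mu$. Thus (b) and (c) follow from Theorems 4.4 and 5.2. After rescaling to $[1,\kappa]$, the functions (4.5) are $\sum_lz_j^la_{i,l+r}$ with all $a_{il}\ge1$, so their coefficients are nonnegative. □

The vertices of a product of simplices are the end-to-end paths, and also the spanning trees, of a chain of bundles of parallel edges. The point in (T1) of Lemma 4.1 is a vertex, and (a) does not use convexity. Hence (a) and (b) also hold for minimum-product paths and spanning trees with nonnegative edge costs, when every total cost lies in $[1,\kappa]$.

Table I lists the thresholds of three standard objectives.

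Table I. The ratio $\rho$ for affine $f_j,h_j$ with values in $[1,\kappa]$

| Objective | $\rho$ | $\kappa=2$ | $\kappa=10$ | $\kappa=100$ |
|---|---|---|---|---|
| $(\prod_jf_j)^{1/p}$ | $S(\kappa)$ | 1.061 | 1.857 | 8.285 |
| $(\prod_jf_j/h_j)^{1/p}$ | $S(\kappa)$ | 1.061 | 1.857 | 8.285 |
| $\frac1p\sum_jf_jh_j$ | $(\kappa+1)^2/(4\kappa)$ | 1.125 | 3.025 | 25.503 |

The second row follows from Theorem 5.2 with $\varphi(y)=\ln y_1-\ln y_2$, whose second term is already convex.

For the third row, put $\varphi(y)=y_1y_2$ and $u=y_1+y_2$. Then $\varphi\le u^2/4$, and McCormick's inequalities [17] give $\check\varphi\ge\max\{u-1,\kappa(u-\kappa)\}$. The quotient of these bounds increases on $[2,\kappa+1]$ and decreases on $[\kappa+1,2\kappa]$. Both bounds are attained at the center of the box, which is the midpoint of $(1,\kappa)$ and $(\kappa,1)$.

These are worst-case results for a fixed objective and a fixed range of values. They locate the accuracy at which the running time changes from polynomial to exponential in $p$. The best exponent $\gamma$ beyond that point is not determined here.
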